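# Optimal Adaptive Randomized Smoothing: Exact Certified Radii for Multi-Step Defences

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Randomized Smoothing (ARS) certifies a $k$-step defence by adding up the privacy costs of its steps. We replace this sum by a backward recursion. For every defence and input, the recursion gives the largest radius that follows from the per-step guarantees and the behaviour of the defence on that input. Noise levels may be chosen at test time, with no overall budget. The radius is never below that of ARS or of its extension by privacy filters. It is strictly larger unless the intermediate class probabilities evolve exactly like those of a linear rule. For two classes and $k$ equally noisy steps, the largest gain is exactly a factor $\sqrt k$. When the total cost is bounded, the worst-case margin can be estimated to accuracy $\varepsilon$ from $\varepsilon^{-2-\theta}k^{O(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ sampled steps, for any $\theta>0$. No black-box procedure improves the order of this exponent of $k$.

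## 1 Introduction

Randomized Smoothing (RS) turns a vote over noisy copies of an input into a robustness certificate (Lécuyer et al., 2019; Cohen et al., 2019). Lyu et al. (2024) extended it to defences that look at the input several times, with each look depending on the previous ones. Their main theorem composes the steps into one Gaussian privacy guarantee and then applies the one-step radius formula.

That theorem fixes the noise levels in advance. Later work lets them vary, provided that every run stays within a fixed budget (Shpilevskiy et al., 2025). Both certificates charge each step in full, even if its outcome hardly affects the label. The second also charges every run the whole budget, even if most runs use little of it.

We remove both losses. We propagate the vote margin backwards through the steps, and show that the result is **the exact worst-case margin** among all defences with the same guarantees and the same behaviour at the clean input. We then show when, and by how much, the resulting radius improves on composition (§2).

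Nested sampling of this recursion takes time exponential in $k$. We give an estimator whose cost is polynomial in $k$ at each fixed accuracy, and close to the Monte Carlo rate $\varepsilon^{-2}$ for each fixed $k$. A lower bound shows that the degree of the polynomial is optimal up to a constant factor (§3).

## 2 Theory for Optimal Certificates via Backward Recursion

We review earlier certificates (§2.1) and analyze a single step (§2.2). We then prove the main result (§2.3) and measure its gain against $L_\infty$ adversaries (§2.4). Appendix A states the classical tools that we use.

### 2.1 Related Work: Adaptive Smoothing, Privacy Filters, and Robust Dynamic Programming

**Gaussian Differential Privacy** (Dong et al., 2022). Let $\Phi$ be the standard normal CDF, and let $\psi_\mu(u)=\Phi(\Phi^{-1}(u)-\mu)$. Call a pair of distributions $(P,Q)$ *$\mu$-close* if

$$\mathbb E_Q\phi\ \ge\ \psi_\mu(\mathbb E_P\phi)\quad\text{for every measurable }\phi\text{ with values in }[0,1].\tag{1}$$

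A mechanism is $G_\mu$-DP when its output laws on neighbouring inputs are $\mu$-close. Two unit-variance Gaussians whose means differ by at most $\mu$ are $\mu$-close, and post-processing preserves closeness.

**Adaptive Randomized Smoothing.** Suppose that step $i$ is $G_{r/\sigma_i}$-DP for inputs at distance at most $r$, for every $r$, and that the $\sigma_i$ are constants. Let $p_+$ and $p_-$ be the two largest class probabilities at the input $X$. Theorem 2.3 of Lyu et al. (2024) certifies the radius

$$r_X^{\rm ARS}=\frac\sigma2\big(\Phi^{-1}(p_+)-\Phi^{-1}(p_-)\big),\qquad \sigma^{-2}=\sum_{i=1}^k\sigma_i^{-2}.\tag{2}$$

Those authors suggest fully adaptive noise levels as a direction for future work.

**Privacy filters** allow adaptively chosen costs under a cap that holds on every run (Smith and Thakurta, 2022; Koskela et al., 2023). Shpilevskiy et al. (2025) use one filter per pixel and obtain the radius (2), with $\sigma^{-2}$ equal to the cap. Kumar et al. (2022) and Khilji et al. (2026) certify sequential policies under similar pathwise caps. To our knowledge, (2) with a cap is the best general certificate known for multi-step Gaussian defences. It cannot be improved as a function of $(p_+,p_-,\sigma)$ alone. Mohapatra et al. (2020) and Li et al. (2022) improve one-step RS with further statistics, but they use the explicit density of the additive noise, which a general private step does not provide.

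**Robust dynamic programming.** Our one-step operator is the distortion of Wang (2000), which Kumar et al. (2020) used to certify confidence scores under Gaussian noise. Nesting one-step worst cases is the standard device of robust and risk-averse control (Iyengar, 2005; Ruszczyński, 2010). Our contributions are to identify this nested value as the optimal ARS certificate, to compare it with (2), and to determine the cost of estimating it.

### 2.2 The Worst Case of One Step

For a bounded random variable $Z\ge z_0$, define

$$C_\mu(Z)=z_0+\int_{z_0}^\infty\psi_\mu\big(\mathbb P(Z>t)\big)\,dt,\qquad D_\mu(Z)=\mathbb EZ-C_\mu(Z).\tag{3}$$

The value $C_\mu(Z)$ depends only on the law of $Z$. It is monotone in $Z$ and commutes with increasing affine maps, and $C_0=\mathbb E$.

Let $L_\mu(x)=\exp(-\mu x-\mu^2/2)$ be the density of $\mathcal N(-\mu,1)$ with respect to $\mathcal N(0,1)$. A standard normal $N$ is *aligned* with $Z$ if $Z=f(N)$ almost surely for a nondecreasing $f$. Such an $N$ always exists on an extended probability space (Appendix A).

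**Proposition 2.1 (One step).** *Let $Z,Z'$ be bounded random variables under a distribution $P$.*

*(a) If $(P,Q)$ is $\mu$-close, then $\mathbb E_QZ\ge C_\mu(Z)$.*

*(b) For every standard normal $N$ on the same space, $\mathbb E[L_\mu(N)Z]\ge C_\mu(Z)$. If $N$ is aligned with $Z=f(N)$, both sides equal $\mathbb Ef(N-\mu)$.*

*(c) We have*
$$|C_\mu(Z)-C_\mu(Z')|\le\exp(\mu^2/2)\,\|Z-Z'\|_2,$$
$$|D_\mu(Z)-D_\mu(Z')|^2\le(\exp(\mu^2)-1)\operatorname{Var}(Z-Z').$$

*Proof.* (a) Apply (1) to the events $\{Z>t\}$ and integrate.

(b) By the Neyman–Pearson lemma, $dQ=L_\mu(N)\,dP$ satisfies (1) on events, so the argument for (a) applies. If $Z=f(N)$, each set $\{f>t\}$ is a half-line. Hence $\mathbb P(f(N-\mu)>t)=\psi_\mu(\mathbb P(Z>t))$, which gives equality.

(c) Align $N$ with $Z'$. By (b), $C_\mu(Z)-C_\mu(Z')\le\mathbb E[L_\mu(N)(Z-Z')]$. It follows that $D_\mu(Z')-D_\mu(Z)\le\operatorname{Cov}(L_\mu(N),Z-Z')$. Apply Cauchy–Schwarz with $\mathbb EL_\mu(N)^2=\exp(\mu^2)$, and then exchange $Z$ and $Z'$. ∎

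### 2.3 Optimal Adaptive Randomized Smoothing

Fix any norm $\|\cdot\|$ on $\mathbb R^d$. On input $x$, a *$k$-step defence* draws $m_i\sim\mathcal M_i(x\mid m_{<i})$ for $i=1,\dots,k$. It outputs $Y=g(m_{\le k})$ in a finite set $\mathcal Y$. Message spaces are standard Borel, and all maps are Borel.

Step $i$ has a *cost* $\mu_i(\cdot)=\mu_i(\cdot\mid m_{<i})$, which is a seminorm on $\mathbb R^d$. We assume only that

$$\big(\mathcal M_i(x\mid m_{<i}),\ \mathcal M_i(x'\mid m_{<i})\big)\ \text{ is }\mu_i(x-x')\text{-close for all }x,\ x',\ m_{<i}.\tag{4}$$

The total cost $V(e)=\sum_i\mu_i(e)^2$ is random and need not be bounded. Steps of cost zero cover early stopping and randomized $g$.

The defence is *isotropic* if $\mu_i(e)=\|e\|/\sigma_i$ with $\sigma_i=\sigma_i(m_{<i})\in(0,\infty]$. Lyu et al. treat the isotropic case with constant $\sigma_i$. The per-pixel filter of Shpilevskiy et al. gives weighted Euclidean costs with $V(e)\le\|e\|_2^2/\sigma^2$.

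The *profile* of the defence at $X$ consists of the kernels $\mathcal M_i(X\mid\cdot)$, the costs, and $g$. It contains everything that can be learned by running or rewinding the defence at $X$. Probabilities without a subscript refer to the input $X$.

Fix a label $y_+$, in practice the prediction at $X$. For $y\ne y_+$ and $e\in\mathbb R^d$, let $F=\mathbf 1\{Y=y_+\}-\mathbf 1\{Y=y\}$ and define

$$W_k=F,\qquad W_{i-1}(m_{<i})=C_{\mu_i(e)}\big(W_i(m_{<i},m_i)\big)\quad\text{with }m_i\sim\mathcal M_i(X\mid m_{<i}).\tag{5}$$

Set
$$\Delta_y(e)=W_0,\qquad \Delta(e)=\min_{y\ne y_+}\Delta_y(e),\qquad r_X^\star=\inf\{\|e\|:\Delta(e)\le0\}.$$
These quantities depend only on the profile. For an isotropic defence, $\Delta(e)$ is a nonincreasing function of $\|e\|$.

Finally, let $p_+=\mathbb P(Y=y_+)$, $p_-=\max_{y\ne y_+}\mathbb P(Y=y)$, and $u_i=\mathbb P(Y=y_+\mid m_{\le i})$. Whenever $p_\pm$ appear, we assume $0<p_-<p_+$.

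**Theorem 2.2 (Main result: optimal ARS).** *For every defence satisfying (4) and every input $X$, the following hold.*

***(i) Soundness.*** *For all $e$ and all $y\neq y_+$,*
$$\mathbb P_{X+e}(Y=y_+)-\mathbb P_{X+e}(Y=y)\ \ge\ \Delta_y(e).$$
*In particular, $y_+$ is the unique most probable label at $X+e$ whenever $\|e\|<r_X^\star$.*

***(ii) Optimality.*** *For each $e$ and $y$, some defence satisfying (4) has the same profile at $X$ and attains equality in (i). Hence no sound certificate based on the profile exceeds $r_X^\star$.*

***(iii) Strict improvement.*** *Suppose that $V(e)\le\|e\|^2/\sigma^2$ for all $e$ and all runs. Then $r_X^\star\ge r_X^{\rm ARS}$. Equality is possible only if there is an $e\neq0$ for which the weights $a_i=\sigma\mu_i(e)/\|e\|$ satisfy, almost surely, $\sum_ia_i^2=1$ and*

$$u_i=\Phi\left(\frac{\Phi^{-1}(p_+)+\sum_{j\le i}a_jN_j}{\sqrt{1-\sum_{j\le i}a_j^2}}\right)\quad\text{whenever the denominator is positive.}\tag{6}$$

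*Here each $N_j$ is a standard normal independent of $(m_{<j},N_{<j})$.*

*Proof.* (i) By Proposition 2.1(a) and backward induction, $\mathbb E_{X+e}[F\mid m_{\le i}]\ge W_i$ for every $i$. Take $i=0$.

(ii) Fix a history $h=m_{<i}$. Draw $m\sim\mathcal M_i(X\mid h)$, and align $N$ with $W_i(h,m)=f_h(N)$. Let $Q_i(\cdot\mid h,t)$ be the conditional law of $m$ given $N=t$. Define a new step on input $x$ by

$$N_i\sim\mathcal N\big(-\mu_i(x-X\mid h),\,1\big),\qquad m_i\sim Q_i(\cdot\mid h,N_i).$$

This is a post-processed Gaussian mechanism. It satisfies (4), because $|\mu_i(x-X)-\mu_i(x'-X)|\le\mu_i(x-x')$. At $x=X$ its output has law $\mathcal M_i(X\mid h)$, so the profile is unchanged.

For almost every $t$, the law $Q_i(\cdot\mid h,t)$ is concentrated on $\{m:W_i(h,m)=f_h(t)\}$. At $x=X+e$, the conditional mean of $W_i$ is therefore $\mathbb Ef_h(N-\mu_i(e))$. This equals $W_{i-1}(h)$ by Proposition 2.1(b). Hence $\mathbb E_{X+e}F=W_0$.

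(iii) Let $e\ne0$, and run the defence from (ii) at $X$. Each $N_i$ is then a standard normal independent of $\mathcal F_{i-1}$, the $\sigma$-field generated by $(m_{<i},N_{<i})$. Changing the input to $X+e$ shifts only the $N_i$, so

$$\Delta_y(e)=\mathbb E[\Lambda F],\qquad\Lambda=\prod_{i=1}^kL_{\mu_i(e)}(N_i).\tag{7}$$

Let $\tau=\|e\|/\sigma$, so that $\mu_i(e)=\tau a_i$. Pad the run with a fresh standard normal $N_{k+1}$ and the weight $a_{k+1}=(1-\sum_{i\le k}a_i^2)^{1/2}$. Put $S=\sum_{i\le k+1}a_iN_i$.

For each real $t$, the products $\prod_{j\le i}\exp(ta_jN_j-t^2a_j^2/2)$ form a martingale, and the squared weights sum to one. This determines the conditional moment generating function of $S$, and gives

$$S\mid\mathcal F_i\ \sim\ \mathcal N\Big(\sum_{j\le i}a_jN_j,\ 1-\sum_{j\le i}a_j^2\Big).\tag{8}$$

In particular, $S$ is standard normal and $\mathbb E[L_\tau(S)\mid\mathcal F_k]=\Lambda$. Apply the Neyman–Pearson lemma to the events $\{Y=y_+\}$ and $\{Y\ne y\}$:

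$$\Delta_y(e)=\mathbb E[L_\tau(S)F]\ \ge\ \Phi\big(\Phi^{-1}(p_+)-\tau\big)-\Phi\big(\Phi^{-1}(p_-)+\tau\big).$$

The right side is positive for $\|e\|<r_X^{\rm ARS}$ and zero at $\|e\|=r_X^{\rm ARS}$. Also $\Delta(0)=p_+-p_->0$. This proves $r_X^\star\ge r_X^{\rm ARS}$.

For the equality case, note that each $W_i$ is continuous in $e$ at every history. Indeed, pointwise convergence of $W_i$ gives convergence of $\mathbb P(W_i>t\mid m_{<i})$ for almost every $t$. Dominated convergence in (3) then gives convergence of $W_{i-1}$.

So if $r_X^\star=r_X^{\rm ARS}$, there are $y$ and $e$ with $\|e\|=r_X^{\rm ARS}$ and $\Delta_y(e)\le0$. The Neyman–Pearson bound for $\{Y=y_+\}$ must then be an equality. Thus $\{Y=y_+\}=\{S>-\Phi^{-1}(p_+)\}$ almost surely.

Now condition on $\mathcal F_i$. The first event has conditional probability $u_i$, because later messages depend on $\mathcal F_i$ only through $m_{\le i}$. By (8), the second has the probability stated in (6). Since $u_k\in\{0,1\}$, the denominator in (6) must vanish at $i=k$. ∎

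Condition (6) says that the class probabilities evolve as they do for the linear rule that outputs $y_+$ when $\Phi^{-1}(p_+)+\sum_ia_iN_i>0$. This is a rigid requirement. Under the hypotheses of Lyu et al. with $k\ge2$, the improvement is strict unless $\Phi^{-1}(u_1)$ is exactly Gaussian with variance $\sigma^2/(\sigma_1^2-\sigma^2)$. For an isotropic filter, it is strict whenever some budget is left over with positive probability.

Without a cap, (2) gives nothing. Theorem 2.2 still applies, and it implies closed-form certificates in terms of the cost actually spent at $X$.

**Corollary 2.3 (ARS without a budget).** *We have $\Delta(e)>0$ under either of the following conditions:*

$$\mathbb P\big(Y=y_+,\ V(e)\le\tau^2\big)>\Phi(\tau)\quad\text{for some }\tau>0;$$

$$\tfrac12\,\mathbb EV(e)<p_+\log\frac{2p_+}{p_++p_-}+p_-\log\frac{2p_-}{p_++p_-}.$$

*Proof.* See Appendix B.1. ∎

The first condition corresponds to a filter whose cap is chosen separately for each input. The second combines the information bound of Wald (1945) with a divergence certificate (Dvijotham et al., 2020). The corollary shows that $r_X^\star$ also dominates these two refinements of (2).

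### 2.4 The Gain against $L_\infty$-Bounded Adversaries

The two-step masking defence of Lyu et al. (2024, Proposition 2.4) has costs $\mu_i(e)=\sqrt d\,\|e\|_\infty/\sigma_i$. With two labels, $r_X^\star$ is the solution $r$ of

$$C_{r\sqrt d/\sigma_1}\big(\psi_{r\sqrt d/\sigma_2}(u_1)\big)=\tfrac12 .$$

Suppose, for example, that $\Phi^{-1}(u_1)$ is Gaussian with standard deviation $\lambda$. Its mean is then $\sqrt{1+\lambda^2}\,\Phi^{-1}(p_+)$, and Proposition 2.1(b) gives

$$r_X^\star=\frac{\sqrt{1+\lambda^2}}{\sqrt d\,(\lambda/\sigma_1+1/\sigma_2)}\,\Phi^{-1}(p_+).$$

This equals their radius only at $\lambda=\sigma_2/\sigma_1$. With their split $\sigma_1=\sigma_2$, the gain tends to $\sqrt2$ as $\lambda\to0$, that is, as the quality of the mask stops varying between runs. With more steps the gain is unbounded.

**Proposition 2.4 (Size of the gain).** *Consider two labels and $k$ steps, each of cost $\|e\|/\sigma_1$.*

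*(a) We have*
$$r_X^{\rm ARS}=\frac{\sigma_1\Phi^{-1}(p_+)}{\sqrt k}\ \le\ r_X^\star\ \le\ \sigma_1\Phi^{-1}(p_+).$$
*Both bounds are attained for every $k$ and $p_+$.*

*(b) Take the $L_\infty$ norm on $\mathbb R^k$ and $m_i\sim\mathcal N(x_i,\sigma_1^2)$. If $\mathbf 1\{g=y_+\}$ is nondecreasing in each $m_i$, then $r_X^\star$ is the true distance from $X$ to the inputs where $y_+$ ties or loses.*

*Proof.* See Appendix B.2. *Sketch:* the upper bound applies Gaussian isoperimetry in the plane once per step. In (b), the worst case of every step is a downward shift. ∎

**Remarks.** **1.** Large gains occur even when all steps matter equally. In (b), let $g$ output $y_+$ when every $m_i$ is positive, and let $X$ have equal coordinates. Then
$$r_X^\star=\sigma_1\big(\Phi^{-1}(p_+^{1/k})-\Phi^{-1}(2^{-1/k})\big).$$
For fixed $p_+$ this has order $\sigma_1/\sqrt{\log k}$, while (2) has order $\sigma_1/\sqrt k$. At $k=100$ and $p_+=0.99$, the two radii are about $1.26\,\sigma_1$ and $0.23\,\sigma_1$. **2.** The classifier is unchanged, so the gain costs no accuracy and needs no retraining. **3.** The proof of soundness also covers adaptively chosen $f_i$-DP steps, with $f_i(1-u)$ in place of $\psi_{\mu_i}(u)$. In that generality the natural privacy filter is not valid (Tran et al., 2026).

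## 3 Certification from Samples

**Access model.** A *call* takes a prefix $m_{<i}$ that has already been generated, or the empty prefix, and extends it by a fresh $m_i\sim\mathcal M_i(X\mid m_{<i})$. A *black-box procedure* sees the costs of the steps and the labels of complete runs. It can store messages but does not inspect them. Write

$$n_\varepsilon=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Theorem 3.1 (Cost of the optimal certificate).** *For all $\tau>0$ and $\theta\in(0,1]$, there is an $\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(a) Suppose that $V(e)\le\tau^2$ on every run, and let $0<\delta\le1/2$. A black-box procedure estimates $\Delta_y(e)$ to within $\varepsilon$, with probability at least $1-\delta$, using at most*
$$\varepsilon^{-2-\theta}\,k^{30n_\varepsilon}\log(1/\delta)$$
*calls.*

*(b) Let $e\neq0$, and let $k$ be sufficiently large in terms of $\varepsilon$ and $\tau$. There are two isotropic two-label profiles, with the same constant noise levels and $V(e)=\tau^2$, such that $\Delta(e)\ge\varepsilon$ for one and $\Delta(e)\le-\varepsilon$ for the other. For any black-box procedure making at most $k^{n_\varepsilon/5}$ calls, the output laws on these two profiles are within total variation distance $1/10$.*

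*Proof.* See Appendices B.3 and B.4. ∎

**Certifying.** Estimate each $\Delta_y(e)$ with failure probability $\delta/|\mathcal Y|$, and accept if all the estimates exceed $\varepsilon$. With probability at least $1-\delta$, this rule accepts when $\Delta(e)>2\varepsilon$ and rejects when $\Delta(e)\le0$. For an isotropic defence, acceptance certifies the whole ball of radius $\|e\|$.

The bound in (a) does not depend on $d$. For fixed $k$ it is $\varepsilon^{-2-\theta-o(1)}$, while estimating $p_+$ alone takes order $\varepsilon^{-2}$ runs. The lower bound applies to every sound black-box certifier, whether or not it uses (5). Indeed, by Theorem 2.2(ii), the second profile in (b) belongs to a defence for which $y_+$ loses at $X+e$.

**Uncapped defences.** Replace $F$ by $-1$ on runs with $V(e)>\tau^2$, and halt those runs just before they cross the cap. The proof of (a) applies to the modified recursion. Its value is a lower bound on $\Delta_y(e)$ by monotonicity. It converges to $\Delta_y(e)$ as $\tau\to\infty$, by dominated convergence in (3).

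**Reducing the depth.** We solve (5) by Picard iteration, using a weighted norm from the theory of backward stochastic differential equations (El Karoui et al., 1997). This needs only $O(n_\varepsilon)$ levels of nesting, whatever the value of $k$.

**Keeping the Monte Carlo rate.** Each level uses multilevel Monte Carlo (Giles, 2008). Beck et al. (2020) combine the same two ideas for iterated expectations. Our operator is nonlinear in the underlying law, so we also need a bound for paired plug-in estimates (Lemma B.2).

## 4 Discussion

**Limitations:** Optimality is relative to the guarantee (4) and the profile. Knowledge of the internal structure of the steps can give larger radii. The constants in Theorem 3.1 grow quickly with $\tau$, so that theorem covers any fixed gain over (2), but not gains that grow with $k$. For defences that are not isotropic, computing $r_X^\star$ also requires a minimization over directions, which we do not address. We report no experiments, so the size of the gain on trained models remains to be measured.

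**Implications:** Under (2), every additional look at the input shrinks the radius at given class probabilities. Under (5), a step is charged according to how much its outcome changes the remaining margin. This favours defences with many reliable intermediate decisions, such as locating an object or routing an input. It also suggests training early steps to give consistent outcomes.

In summary, the recursion (5) gives the exact certificate implied by per-step Gaussian privacy, and the number of samples it requires is polynomial in $k$ with degree $\Theta(n_\varepsilon)$.

## A Gaussian Background

Let $\gamma$ denote standard Gaussian measure, and let $\varphi=\Phi'$.

**Neyman–Pearson lemma.** Let $N$ be standard normal, and let $A$ be any event on the same space. Then $\mathbb E[L_\mu(N)\mathbf 1_A]\ge\psi_\mu(\mathbb P(A))$. For $\mu>0$, equality holds only if $A=\{N>-\Phi^{-1}(\mathbb P(A))\}$ almost surely.

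**Alignment** (Rüschendorf, 2009). Let $Z$ have CDF $H$, and let $U$ be an independent uniform variable on $[0,1]$. Then
$$N=\Phi^{-1}\big((1-U)H(Z-)+UH(Z)\big)$$
is standard normal, and $Z=H^{-1}(\Phi(N))$ almost surely. This formula is Borel in any Borel parameter of the law of $Z$. Disintegration of kernels on standard Borel spaces therefore gives jointly Borel kernels $Q_i$ in Theorem 2.2(ii).

**Isoperimetry** (Borell, 1975). If a Borel set $A$ contains the Euclidean $\mu$-neighbourhood of a Borel set $A'$, then $\gamma(A')\le\psi_\mu(\gamma(A))$.

**Empirical measures** (Bobkov and Ledoux, 2019, Chapter 6). Let $\gamma_s$ be the empirical law of $s$ independent standard normals, and let $\mathsf W_p$ be the $p$-Wasserstein distance. For each $p>2$ there is a constant $K_p$ such that $\mathbb E\,\mathsf W_p^p(\gamma_s,\gamma)\le K_p/s$.

**Equal moments** (Stieltjes, 1894). Multiplying the standard lognormal density by $1\pm\sin(2\pi\log x)$ gives two distinct probability laws. Both have the same integer moments as the lognormal law.

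## B Proofs

### B.1 Proof of Corollary 2.3

Fix $y$, write $\mu_i=\mu_i(e)$, and use (7). That identity does not require a cap.

For the first condition, let $A=\{Y=y_+,\,V(e)\le\tau^2\}$ and
$$a_i=\frac{\mu_i}{\tau}\,\mathbf 1\Big\{\sum_{j\le i}\mu_j^2\le\tau^2\Big\}.$$
Each $a_i$ is a function of $m_{<i}$, and $\sum_i a_i^2\le1$. Build $S$ from these weights as in (8). On $A$ we have $\mathbb E[L_\tau(S)\mid\mathcal F_k]=\Lambda$. Hence $\mathbb E[\Lambda\mathbf 1_A]\ge\psi_\tau(\mathbb P(A))>1/2$. Since $F\ge2\cdot\mathbf 1_A-1$ and $\mathbb E\Lambda=1$, we get $\Delta_y(e)>0$.

For the second condition, let $t=(p_+-p_-)/(p_++p_-)$. Since $\mathbb EV(e)$ is finite, $\mathbb E\log\Lambda=-\mathbb EV(e)/2$. Jensen's inequality gives

$$\log\big(1+t\Delta_y(e)\big)=\log\mathbb E[\Lambda(1+tF)]\ge-\tfrac12\mathbb EV(e)+p_+\log(1+t)+p_-\log(1-t)>0.\qquad∎$$

### B.2 Proof of Proposition 2.4

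The lower bound in (a) is Theorem 2.2(iii). For the upper bound, let $\mu=\|e\|/\sigma_1$ and $w_i=(1+W_i)/2$. We show by backward induction that $w_i\le\psi_\mu(u_i)$. At $i=k$ both sides equal $u_k\in\{0,1\}$.

Given $m_{<i}$, write $u_i=\Phi(f(N))$ with $f$ nondecreasing and valued in $[-\infty,\infty]$. The set $A=\{(s,t):t>-f(s)\}$ is increasing in both coordinates, and $\gamma(A)=u_{i-1}$. Therefore $A$ contains the $\mu$-neighbourhood of $A'=A+(\mu,\mu)$. The induction hypothesis, Proposition 2.1(b) and isoperimetry give

$$w_{i-1}\le C_\mu\big(\psi_\mu(u_i)\big)=\mathbb E\,\Phi\big(f(N-\mu)-\mu\big)=\gamma(A')\le\psi_\mu(u_{i-1}).$$

At $\mu=\Phi^{-1}(p_+)$ we obtain $w_0\le1/2$, that is, $\Delta(e)\le0$.

In (b), backward induction shows that every $W_i$ is nondecreasing in every message. By Proposition 2.1(b), step $i$ of (5) is then an ordinary expectation with $m_i$ shifted down by $\|e\|_\infty$. So $\Delta(e)$ is the true margin at $X-\|e\|_\infty(1,\dots,1)$. Together with soundness, this proves (b).

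Finally, apply (b) to the rules that output $y_+$ when $\sum_im_i>0$ and when $m_1>0$. Their radii are the lower and the upper bound in (a), respectively. ∎

### B.3 Proof of Theorem 3.1(a)

Write $\mu_j=\mu_j(e)$. Let $\mathbb E_j$ and $\operatorname{Var}_j$ be conditional on $m_{\le j}$. Let $\mathcal D_j$ denote $D_{\mu_j}$ computed conditionally on $m_{<j}$. Define $W^{(0)}=0$ and

$$W_i^{(n)}=\mathbb E_i\Big[F-\sum_{j>i}\mathcal D_j\big(W_j^{(n-1)}\big)\Big].\tag{9}$$

**Lemma B.1 (Few iterations suffice).** *If $n\ge4\tau^2$, then $|W_0-W_0^{(n)}|\le2(3\tau^2/n)^{n/2}$.*

*Proof.* For a bounded adapted process $U=(U_0,\dots,U_k)$, define $TU$ by
$$(TU)_k=F,\qquad (TU)_{j-1}=\mathbb E_{j-1}(TU)_j-\mathcal D_j(U_j).$$
Then $TW=W$ and $W^{(n)}=T^n0$.

Let $\beta=n/\tau^2\ge4$ and $\omega_j=\exp(\beta\sum_{i\le j}\mu_i^2)$. The weight $\omega_j$ is a function of $m_{<j}$, and $1\le\omega_j\le\exp(n)$. Consider the seminorm

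$$[U]^2=U_0^2+\sum_{j=1}^k\mathbb E\big[\omega_j\operatorname{Var}_{j-1}(U_j)\big].$$

For two processes $U,U'$, put $R=TU-TU'$, $v_j=\operatorname{Var}_{j-1}(U_j-U_j')$ and $\kappa_j^2=\exp(\mu_j^2)-1$. Proposition 2.1(c) gives
$$|R_{j-1}|\le|\mathbb E_{j-1}R_j|+\kappa_j\sqrt{v_j}.$$
Bernoulli's inequality gives $1+\beta\kappa_j^2\le\exp(\beta\mu_j^2)$. So, by Cauchy–Schwarz,

$$\omega_{j-1}R_{j-1}^2\le\omega_j\Big((\mathbb E_{j-1}R_j)^2+\frac{v_j}\beta\Big)=\omega_j\Big(\mathbb E_{j-1}R_j^2-\operatorname{Var}_{j-1}(R_j)+\frac{v_j}\beta\Big).$$

Take expectations and sum over $j$. The terms $\mathbb E[\omega_jR_j^2]$ telescope, and $R_k=0$. This leaves $[TU-TU']^2\le\beta^{-1}[U-U']^2$.

The process $T0$ is the martingale $\mathbb E_jF$, so $[T0]^2\le\exp(n)\,\mathbb EF^2\le\exp(n)$. Since $[W]\le[TW-T0]+[T0]\le[W]/2+[T0]$, we get $[W]\le2\exp(n/2)$. Finally,
$$|W_0-W_0^{(n)}|\le[T^nW-T^n0]\le2\exp(n/2)\,\beta^{-n/2}\le2(3\tau^2/n)^{n/2}.\qquad∎$$

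Fix exponents $2<p<p'<\alpha=2+\theta/2$. From here on, $K\ge1$ denotes a constant that depends only on $\tau$ and $\theta$, and may change between lines.

**Lemma B.2 (Paired estimates).** *Let $\mu\le\tau$, and let $(Z,Z')$ be a bounded pair. Draw $s$ independent copies of the pair, and let $\widehat C_\mu$ denote $C_\mu$ under their empirical law. Then*

$$\mathbb E\Big|\big(\widehat C_\mu(Z')-\widehat C_\mu(Z)\big)-\big(C_\mu(Z')-C_\mu(Z)\big)\Big|\le K\,\|Z'-Z\|_4\,s^{-1/p}.$$

*Proof.* Let $H=Z'-Z$, $c(t)=C_\mu(Z+tH)$ and $\hat c(t)=\widehat C_\mu(Z+tH)$. By Proposition 2.1(b), each of these functions is a minimum of affine functions of $t$, indexed by the couplings with a standard normal. Both are therefore concave and Lipschitz. At a point of differentiability, the derivative is the slope given by any aligned coupling.

By Fubini's theorem, for almost every $t$ the function $c$ is differentiable at $t$, and so is $\hat c$ almost surely. Fix such a $t$. Align $N$ with $Z+tH$, and extend the sample to independent copies $(Z_j,Z_j',N_j)$ of $(Z,Z',N)$. Then $c'(t)=\mathbb E[L_\mu(N)H]$.

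Cut $\mathbb R$ into $s$ intervals of Gaussian measure $1/s$. Let $I_j$ be the interval whose rank equals the rank of $N_j$ in the sample. Selecting copy $j$ when a standard normal falls in $I_j$ is an aligned coupling for the empirical law. Thus

$$\hat c'(t)=\frac1s\sum_jw_jH_j,\qquad w_j=s\int_{I_j}L_\mu\,d\gamma .$$

We have $|L_\mu(x)-L_\mu(x')|\le\tau|x-x'|\,(L_\mu(x)+L_\mu(x'))$, and each moment of $L_\mu(N)$ is bounded uniformly over $\mu\le\tau$. Use Jensen's inequality, then Hölder's inequality with exponents $p/2$ and $p/(p-2)$:

$$\begin{aligned}\mathbb E\,\frac1s\sum_j\big(w_j-L_\mu(N_j)\big)^2&\le\mathbb E\sum_j\int_{I_j}\big(L_\mu(x)-L_\mu(N_j)\big)^2d\gamma(x)\\&\le K\Big(\mathbb E\sum_j\int_{I_j}|x-N_j|^p\,d\gamma(x)\Big)^{2/p}.\end{aligned}$$

The last sum is $\mathsf W_p^p(\gamma_s,\gamma)$, so the right side is at most $Ks^{-2/p}$.

Now compare both derivatives with $s^{-1}\sum_jL_\mu(N_j)H_j$. This gives

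$$\mathbb E|\hat c'(t)-c'(t)|\le K\|H\|_2\,s^{-1/p}+\|L_\mu(N)H\|_2\,s^{-1/2}\le K\|H\|_4\,s^{-1/p}.$$

Integrate over $t\in[0,1]$. ∎

Call a function $f$ of prefixes *$B$-estimable* if $|f|\le B$ and the following holds. Given any prefix $h$ and any $\eta>0$, a procedure estimates $f(h)$ with mean absolute error at most $\eta$, using at most $(B/\eta)^\alpha$ calls. For $\eta\ge B$, the estimate $0$ suffices.

A signed sum of at most $j$ such functions is $j^2B$-estimable. To see this, estimate each term to accuracy $\eta/j$.

**Lemma B.3 (One level of nesting).** *Let $Z$ be a $B$-estimable function of $m_{\le j}$. Let $i<j$, and let $\mu\le\tau$ be a known function of $m_{\le i}$. Then $C_\mu(Z)$, computed conditionally on $m_{\le i}$, is $KkB$-estimable.*

*Proof.* Fix $m_{\le i}$. Drawing a continuation $m_{\le j}$ takes at most $k$ calls. Put $Z_0=0$. For $l\ge1$, let $Z_l$ be the median of nine independent estimates of $Z$ at this continuation, each of accuracy $B2^{-l}$. Clip $Z_l$ to $[-B,B]$.

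The median errs by more than $tB2^{-l}$ only if at least five of the estimates do. By Markov's inequality, this has probability at most $\binom95t^{-5}$. Hence $\|Z_l-Z\|_4\le KB2^{-l}$ for all $l\ge0$.

Fix an integer $J\ge1$. Proposition 2.1(c) gives $|C_\mu(Z)-C_\mu(Z_J)|\le KB2^{-J}$. Also,
$$C_\mu(Z_J)=\sum_{l=1}^J\big(C_\mu(Z_l)-C_\mu(Z_{l-1})\big).$$
Estimate the $l$-th difference as in Lemma B.2, using $s_l=\lceil2^{p'(J-l)}\rceil$ pairs. The two members of each pair share one continuation. The total mean error is at most

$$KB2^{-J}+KB\sum_{l=1}^J2^{-l}\,2^{-(p'/p)(J-l)}\le KB2^{-J},$$

because $p'>p$. The number of calls is at most

$$\sum_{l=1}^Js_l\,(k+18\cdot2^{\alpha l})\le Kk\,2^{\alpha J},$$

because $p'<\alpha$. For $\eta<B$, take the least $J$ that makes the error at most $\eta$. ∎

*Proof of Theorem 3.1(a).* The function $F$ is $1$-estimable, and so is $W^{(0)}$. Suppose that every $W_j^{(n-1)}$ is $B$-estimable, with $B\ge1$.

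Recall that $D_\mu=C_0-C_\mu$. By Lemma B.3, the bracket in (9) is a signed sum of at most $3k$ functions, each $KkB$-estimable. The bracket is therefore $Kk^3B$-estimable. Applying Lemma B.3 once more, with $\mu=0$, shows that every $W_i^{(n)}$ is $Kk^4B$-estimable. By induction, $W_0^{(n)}$ is $(Kk^4)^n$-estimable.

Take $n=\lfloor3n_\varepsilon\rfloor$. The bound in Lemma B.1 is then $\varepsilon^{3/2+o(1)}$, which is at most $\varepsilon/2$ for small $\varepsilon$.

An estimate of $W_0^{(n)}$ with mean error $\varepsilon/8$ is within $\varepsilon/2$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ independent estimates raises this probability to $1-\delta$. The total number of calls is

$$O\big((8/\varepsilon)^\alpha K^{\alpha n}k^{4\alpha n}\log(1/\delta)\big).$$

Here $\alpha=2+\theta/2$, $K^{\alpha n}=\varepsilon^{-o(1)}$ and $4\alpha n\le30n_\varepsilon$. This gives the stated bound for small $\varepsilon$. ∎

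### B.4 Proof of Theorem 3.1(b)

**Two laws.** For a law $\nu$ with finite variance, write $\nu$ as the law of $f(N)$ with $f$ nondecreasing. Define

$$\rho(\nu)=\mathbb E[Nf(N)]=\int_{\mathbb R}\varphi\big(\Phi^{-1}(\nu(t,\infty))\big)\,dt .$$

The function $\varphi\circ\Phi^{-1}$ is strictly concave, so $\rho$ is strictly concave in $\nu$. It therefore cannot take the same value on the two Stieltjes laws and on their average.

Choose two of these three laws with different values of $\rho$, and standardize them by a common increasing affine map. This gives laws $\nu_0,\nu_1$ with mean $0$, variance $1$, and identical finite moments of all orders. Label them so that $\rho_b=\rho(\nu_b)$ satisfies $\rho_0>\rho_1>0$. Let $f_0,f_1$ be the corresponding functions.

**The profiles.** Let $n=\lceil n_\varepsilon\rceil$, $\ell=\lfloor(k-1)/n\rfloor-1$ and $\mu=\tau/\sqrt{n\ell}$. A *block* with input bit $b$ has $\ell+1$ steps:

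- The first $\ell$ steps each have cost $\mu$ at $e$. They draw independent $\xi_1,\dots,\xi_\ell\sim\nu_b$.
- The last step has cost $0$. It draws an output bit, which equals $1$ with probability $\Phi(\ell^{-1/2}\sum_j\xi_j)$.

Profile $b$ chains $n$ blocks. The first block has input $b$, and each later block takes the previous output as its input. A final step of cost $0$ tosses a coin with heads probability $\pi$, chosen below. The label is $y_+$ exactly when the coin shows heads or the last output bit is $1$.

Append empty steps to reach length $k$. Both profiles have $V(e)=\tau^2$. Each is the profile of a defence satisfying (4), for instance one that ignores its input.

**Their margins.** Ignore the coin for now. Let $v_b^{(j)}$ be the value of (5) for a chain of $j$ blocks with input $b$, so that $v_b^{(0)}=2b-1$.

Suppose that $v_1^{(j-1)}>v_0^{(j-1)}$. Inside the first block, every $W_i$ is then increasing in $\xi_1+\dots+\xi_i$. By Proposition 2.1(b), each $C_\mu$ replaces $\xi_i$ by $\tilde\xi_i=f_b(N_i-\mu)$ and takes an expectation. Hence

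$$v_b^{(j)}=v_0^{(j-1)}+\pi_b\big(v_1^{(j-1)}-v_0^{(j-1)}\big),\qquad\pi_b=\mathbb E\,\Phi\Big(\ell^{-1/2}\sum_i\tilde\xi_i\Big).$$

Let $\ell\to\infty$ with $n$ fixed. We have
$$\mathbb E\tilde\xi_i=\mathbb E[f_b(N)L_\mu(N)]=-\mu\rho_b+O(\mu^2).$$
By the same change of measure, the variance of $\tilde\xi_i$ tends to $1$ and its third absolute moment stays bounded. Lyapunov's central limit theorem gives $\pi_b\to\Phi(-\tau\rho_b/\sqrt{2n})$.

So for large $\ell$ we have $\pi_0<\pi_1<1/2$ and $\pi_1-\pi_0\ge c/\sqrt n$, where $c>0$ depends only on $\tau$. By induction, both $v_b^{(n)}$ lie in $[-1,0]$, and
$$v_1^{(n)}-v_0^{(n)}\ge2(c/\sqrt n)^n.$$

With the coin, profile $b$ has $\Delta(e)=\pi+(1-\pi)v_b^{(n)}$. Choose $\pi\in[0,1/2]$ so that the two values sum to zero. Their common absolute value is at least $\frac12(c/\sqrt n)^n=\varepsilon^{1/2+o(1)}$. This exceeds $\varepsilon$ when $\varepsilon$ is small.

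**One block hides its input.** The costs are the same in both profiles, so a procedure learns only from labels. It can also toss the final coin itself. We may therefore view it as adaptively reading output bits at distinct leaves of a tree, in which the children of each node are independent continuations.

Let $q=\lfloor\ell^{1/4}\rfloor$. Consider all procedures that read at most $q^j$ leaves of a chain of $j$ blocks. Let $\eta_j$ be the supremum of the absolute difference between their acceptance probabilities on inputs $0$ and $1$.

To bound $\eta_1$, fix the random choices of the procedure, and assume that it makes exactly $q$ reads. At each of the first $\ell$ levels it uses at most $q$ edges. Assign values to these edges, in order of first use, from one row of an $\ell\times q$ array of independent $\nu_b$ variables.

Given the array, an answer sequence $o\in\{0,1\}^q$ has probability

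$$\prod_{i=1}^q\Phi\big((2o_i-1)S_i\big).$$

Here $S_i$ is $\ell^{-1/2}$ times a sum of one entry from each row. The positions of these entries are determined by $o_{<i}$.

Differentiate this product $t$ times with respect to one entry. The product rule gives at most $q^t$ terms. For each term, sum the absolute values over $o_q$, then over $o_{q-1}$, and so on. An undifferentiated factor contributes $1$. A factor differentiated $s$ times contributes at most $2\|\Phi^{(s)}\|_\infty\ell^{-s/2}$. So the $t$-th derivative of the acceptance probability is at most $K_t(q/\sqrt\ell)^t$ in absolute value, where $K_t$ depends only on $t$.

Following Lindeberg's method, change the $\ell q$ entries from $\nu_0$ to $\nu_1$ one at a time. At each change, expand in that entry to order $t-1$. The polynomial terms have equal expectations, because the moments agree. Bounding the remainders, and enlarging $K_t$, gives for every $t$

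$$\eta_1\le K_t\,\ell q\,(q/\sqrt\ell)^t\le K_t\,\ell^{(5-t)/4}.\tag{10}$$

**A chain hides its input.** For $j\ge2$ we claim that

$$\eta_j\le\eta_1+2q^j\eta_{j-1}.\tag{11}$$

Below each output bit of the first block hangs a subtree for $j-1$ blocks. Given these bits, the subtrees are independent.

Define the *delayed* version of a subtree as follows. It answers its first $q^{j-1}$ reads as if its input were $0$. It answers later reads from the law under its true input, conditioned on the answers already given. This conditioning is well defined, since every finite sequence of answers has positive probability under both inputs.

Replace the subtrees by their delayed versions one at a time, in order of first use. At most $q^j$ subtrees are used. If the true input of a subtree is $0$, its replacement changes nothing. If the input is $1$, regard the rest of the experiment as a procedure that makes at most $q^{j-1}$ reads of this subtree and simulates the later answers itself. The replacement changes the input seen by that procedure from $1$ to $0$. It therefore changes the acceptance probability by at most $\eta_{j-1}$.

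After all replacements, an output bit of the first block is needed only when its subtree is read more than $q^{j-1}$ times. This happens for at most $q$ subtrees. The experiment is now a procedure that reads at most $q$ leaves of a single block, so its acceptance probabilities on the two inputs differ by at most $\eta_1$. Adding the replacement errors under both inputs proves (11).

By (10) and (11),
$$\eta_n\le(3q^n)^n\eta_1\le3^nK_t\,\ell^{(n^2+5-t)/4}.$$
Take $t=n^2+6$. For all sufficiently large $k$, we then have both $\eta_n\le1/10$ and $q^n\ge k^{n_\varepsilon/5}$. A procedure reads no more leaves than it makes calls, which completes the proof. ∎
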